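# Most of the Meta Gradient in Data Condensation Needs No Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Data condensation optimizes $n$ synthetic examples in $\mathbb R^d$ through the training of a network. The method (FG)²U of Shen et al. estimates the meta gradient without bias from $b$ forward tangents, with relative variance $(nd-1)/b$. We ask how many of these $nd$ directions have to be unrolled at all. For a dense first layer with isotropic initialization, the answer is exactly $r=n(n+1)/2$. In all other directions, an unbiased meta gradient can be read off the final weights in closed form. This gives an estimator with variance factor $r/b-1$ and a convergence rate with no explicit dependence on $d$. We prove that no forward method has a smaller factor.

We then treat training as a black box. Global optimization over the $(nd-r)$-dimensional manifold of synthetic sets with a given Gram matrix takes $\Theta(n\log\Lambda/\epsilon^2)$ training runs in total, where $\Lambda$ is the input Lipschitz constant of the test loss. For Lipschitz objectives and fixed $n$, global optimization over all bounded synthetic sets takes $\tilde\Theta(\epsilon^{-r-2})$ runs, whatever the value of $d$.

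## 1 Introduction

Data condensation seeks a small synthetic training set from which a network learns almost as much as from the real data [2]. It is a bi-level problem:

$$
\min_\phi\ h(\phi):=\mathbb E f(\theta_T(\phi)),\qquad \theta_t=\Omega_t(\theta_{t-1},\phi),\quad t=1,\dots,T. \tag{1}
$$

Here $\phi$ contains the synthetic inputs $X\in\mathbb R^{n\times d}$, the maps $\Omega_t$ are training steps, and $f$ is the loss on the real data. The expectation is over the initialization and the minibatches.

The main difficulty is the meta gradient $\nabla h$. Reverse gradient unrolling (RGU) has to store or recompute the trajectory [3]. Truncation [4], last-layer regression [5] and implicit differentiation [6] avoid this, but they change the gradient. Shen et al. [1] obtain an unbiased estimate, in memory independent of $T$, by pushing $b$ random tangents through training. Their method (FG)²U pays a factor of about $nd/b$ in variance and in iteration count, and they leave its efficiency as a problem for future work.

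A dimension factor is unavoidable for methods that learn only a few scalars per query [7]. A training run, however, also returns a trained network, which (FG)²U uses only to form $b$ scalars. We therefore ask: *how much of the meta gradient is already determined by the trained network?*

We answer this question for networks with a dense first layer. Rotating the synthetic inputs has the same effect, in distribution, as rotating the real inputs after training. The latter operation can be differentiated at test time, so only changes of the Gram matrix $XX^\top$ need unrolling. The symmetry is classical. To our knowledge, its use for meta gradients is new, as are the sharp bounds in Table 1.

| Task | General-purpose bound | This paper | Lower bound |
|---|---|---|---|
| Exact gradient: tangents | $nd$ [3] | $r$ | $r$ |
| Unbiased gradient: relative variance | $(nd-1)/b$ [1]; $nd/b-1$ [8] | $r/b-1$ | $r/b-1$ |
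| Optimum for a fixed Gram matrix: runs | retrain at each outer step | $O(n\log\Lambda/\epsilon^2)$ | $\Omega(n\log\Lambda/\epsilon^2)$ |
| Global optimum: runs | $\tilde O(\epsilon^{-nd-2})$ by grid search | $\tilde O(\epsilon^{-r-2})$ | $\Omega(\epsilon^{-r-2})$ |

*Table 1. Results for $r=n(n+1)/2$. The first two rows refer to deterministic training, as does the analysis in [1]. Lemma 3.5 adds the terms due to random training.*

Section 2 gives the background. Section 3 presents the estimator and the main results, and Section 4 works through examples. Proofs are in Appendix C.

## 2 Background

**Data Condensation with a Dense Layer.** Throughout, $n<d$ and $\|\cdot\|$ is the Euclidean or Frobenius norm. Write $\phi=(X,a)$, where $a\in\mathbb R^p$ collects any other meta parameters, such as labels. Set

$$N=nd+p,\qquad r=n(n+1)/2+p.$$

Write $\theta=(W,\omega)$, where $W\in\mathbb R^{m\times d}$ is the first layer. The inner loss $g_t$, which may be random, sees $W$ and $X$ only through $U=WX^\top$. Gradient descent then reads

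$$
W_t=W_{t-1}-\eta_t(\nabla_Ug_t)X,\qquad \omega_t=\omega_{t-1}-\eta_t\nabla_\omega g_t, \tag{2}
$$

with both derivatives taken at $(W_{t-1}X^\top,\omega_{t-1},a)$. The rest of the architecture is arbitrary.

**Forward Gradient Unrolling.** Let $\gamma=\nabla_\phi f(\theta_T(\phi))$ be the gradient of one run with its randomness held fixed. RGU computes $\gamma$, while one forward tangent in a direction $v$ computes $\langle\gamma,v\rangle$. (FG)²U averages $\langle\gamma,v\rangle v$ over $b$ Rademacher vectors. Suppose that training is deterministic and $h$ is $L$-smooth, and let $\Delta=h(\phi_0)-\inf h$. Theorem 3.4 of [1] bounds the average squared gradient over $K$ outer steps by $4(N-1)L\Delta/(bK)$.

**Rotation Equivariance.** Let $R\in O(d)$ and replace $(X,W_0)$ by $(XR,W_0R)$ in (2). By induction, $W_t$ becomes $W_tR$, while $W_tX^\top$ and $\omega_t$ do not change. This observation underlies [9, 10, 11]. It holds under any convention for derivatives at kinks, and it survives momentum, weight decay and norm clipping.

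The closest work is that of Wadia et al. [11], who show that such a network sees its data only through inner products. Their aim is to limit generalization, and they do not consider derivatives with respect to the training set. Appendix B discusses further related work.

## 3 The Endpoint Gradient

Our first assumption holds for (2) whenever $W_0$ is independent of the other randomness and $W_0R$ has the same law as $W_0$. Zero, centered i.i.d. Gaussian and Haar orthogonal initializations all qualify.

**Assumption 3.1.** For every $R\in O(d)$, $\theta_T(XR,a)$ has the same law as $(W_T(X,a)R,\ \omega_T(X,a))$.

It follows that

$$
h(XR,a)=\mathbb E f(W_TR,\omega_T), \tag{3}
$$

where the right side involves training on $X$ only. We call $\{XR:R\in O(d)\}$ the *orbit* of $X$. It consists of all synthetic sets with the same Gram matrix as $X$. To differentiate (3), we need regularity of the trained network, but none of the training map.

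**Assumption 3.2.** At each point where the estimator is used, $f(\theta_T)$ is integrable. Almost surely, $f(\cdot,\omega_T)$ is differentiable at $W_T$ and is $C$-Lipschitz, for a random $C$ with $\mathbb E[C^2\|W_T\|_{\rm op}^2]\le B^2$.

Let $X=\sum_{i\le n}s_iu_iv_i^\top$ be a singular value decomposition with $s_1\ge\dots\ge s_n>0$. Complete the $v_i$ to an orthonormal basis of $\mathbb R^d$, and put $s_j=0$ for $j>n$. With $D=\nabla_Wf(\theta_T)$, define the *endpoint gradient*

$$
\mathcal E=\sum_{i=1}^n\sum_{j=1}^d\frac{s_i\,v_i^\top Jv_j}{s_i^2+s_j^2}\,u_iv_j^\top,\qquad J=W_T^\top D-D^\top W_T. \tag{4}
$$

When $XX^\top=I$, this reduces to $\mathcal E=XJ(I-\tfrac12X^\top X)$. We regard $\mathcal E$ as a vector in $\mathbb R^N$ with zero $a$-component. The directions that it leaves out form the $r$-dimensional space

$$\mathcal N=\{(SX,c):S=S^\top\in\mathbb R^{n\times n},\ c\in\mathbb R^p\}.$$

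Let $\Pi$ be the orthogonal projection onto $\mathcal N$.

**Lemma 3.3.** Under Assumptions 3.1 and 3.2, $\mathcal E\perp\mathcal N$ and $\mathbb E\|\mathcal E\|^2\le2B^2/s_n^2$. For every skew-symmetric $A$,

$$\frac{d}{d\lambda}\Big|_{\lambda=0}h(Xe^{\lambda A},a)=\langle\mathbb E\,\mathcal E,XA\rangle .$$

If $h$ is differentiable at $\phi$, then $\mathbb E\,\mathcal E=(I-\Pi)\nabla h(\phi)$.

The depth $T$ enters this bound only through the size of the final network. No product of training Jacobians appears.

We now spend all tangents on $\mathcal N$. Take an orthonormal basis $\psi_1,\dots,\psi_r$ of $\mathcal N$ and an independent, uniformly random set $\mathcal I$ of $b\le r$ indices. Our estimator is

$$
\hat g=\mathcal E+\frac rb\sum_{i\in\mathcal I}\langle\gamma,\psi_i\rangle\psi_i. \tag{5}
$$

Like (FG)²U, it uses one run and $b$ tangents. Algorithm 1 in Appendix A gives the outer loop.

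### 3.1 Convergence

The second term of (5) needs the hypothesis that any unbiased unrolling method needs. For a random vector $Y$, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Assumption 3.4.** At each point where the estimator is used, $h$ is differentiable, $\gamma$ exists almost surely, $\mathbb E\gamma=\nabla h$, and $\operatorname{Var}\gamma\le\sigma^2$.

**Lemma 3.5.** Under Assumptions 3.1, 3.2 and 3.4, $\hat g$ is unbiased and

$$\mathbb E\|\hat g-\nabla h\|^2=\Big(\frac rb-1\Big)\|\Pi\nabla h\|^2+\operatorname{Var}\mathcal E+\frac rb\operatorname{Var}(\Pi\gamma).$$

To handle nearly dependent examples, Algorithm 1 raises all singular values to at least $\tau>0$ before evaluating (5).

**Theorem 3.6 (Convergence).** Suppose also that $h$ is $L$-smooth and $\Delta<\infty$. Put $\nu=0$ if training is deterministic, and $\nu^2=2B^2/\tau^2+r\sigma^2/b$ otherwise. With step size $\beta=\min\{b/(rL),\sqrt{2\Delta/(L\nu^2K)}\}$, Algorithm 1 satisfies

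$$
\frac1K\sum_{k<K}\mathbb E\|\nabla h(\phi_k)\|^2\le\frac{2rL\Delta}{bK}+\nu\sqrt{\frac{8L\Delta}{K}}+nL^2\tau^2 .
$$

The last term is absent if all iterates have $s_n\ge\tau$.

In the deterministic case $\tau$ may be arbitrarily small, so the rate of [1] holds with $r$ in place of $N$. In the random case, taking $\tau^2=\epsilon/(3nL^2)$ makes the bound at most $\epsilon$ after a number of steps with no explicit dependence on $d$.

### 3.2 Optimality

A *forward query* returns either the whole trajectory at a chosen point $\phi'$, or the derivative of that trajectory along one chosen direction. Both (FG)²U and its zeroth-order variant access training in this way.

**Theorem 3.7 (Optimal variance).** Fix $\phi=(X,a)$ with $X$ of rank $n$, and let $1\le b\le r$. There is a family of deterministic problems of the form (2), with $T=2$, $W_0=0$ and polynomial losses, that has the following property.

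Consider a randomized algorithm that knows $f$ and the trajectory at $\phi$, and makes at most $b$ adaptive forward queries. Suppose that its output satisfies $\mathbb E\|\hat g-\nabla h(\phi)\|^2\le V\|\nabla h(\phi)\|^2$ throughout the family. Then $V\ge1-b/r$. If $\hat g$ is also unbiased throughout the family, then $V\ge r/b-1$.

Estimator (5) attains the second bound, and dropping its factor $r/b$ attains the first. In particular, exactly $r$ tangents are needed for the exact gradient.

### 3.3 Black-Box Training

We now fix $a$, so that $r=n(n+1)/2$, and allow no derivatives of the training map. A *run* returns the trajectory for a chosen $X$, with fresh randomness. We count runs only, and other computation is free.

**Assumption 3.8.** The meta objective is $f(W,\omega)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(Wx,\omega;y)$, where $\ell$ and $\mathcal D$ are known and $\|x\|\le1$. For each $X$ in the feasible set, almost surely, every map $x\mapsto\ell(W_Tx,\omega_T;y)$ is $[0,1]$-valued and $\Lambda$-Lipschitz on the unit ball. Here $\Lambda\ge16$.

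By (3), networks trained on $X$ can be reused along its whole orbit. The orbit has dimension $nd-r$, so one might expect to need about $nd/\epsilon^2$ networks to avoid overfitting to them. A suitable averaging removes $d$ entirely.

**Theorem 3.9 (One orbit).** There are absolute constants $c_1,c_2>0$ with the following properties.

1. Under Assumptions 3.1 and 3.8, $k$ runs at a single $X$ determine a function $\hat h$ with
$$\mathbb E\sup_{R\in O(d)}|\hat h(R)-h(XR)|\le c_1\sqrt{\frac{n\log\Lambda}{k}}.$$
2. Let $XX^\top=I$. Consider any algorithm that makes $k$ adaptive runs and outputs a point $\hat X$ of the orbit of $X$. Some problem of the form (2) that satisfies both assumptions has
$$\mathbb Eh(\hat X)-\min_Rh(XR)\ge c_2\min\Big\{1,\sqrt{\frac{n\log\Lambda}{k}}\Big\}.$$

Minimizing $\hat h$ loses at most twice the bound in part 1. For small $\epsilon$, the complexity of optimizing over an orbit is therefore $\Theta(n\log\Lambda/\epsilon^2)$ runs. Training may be discontinuous, chaotic and arbitrarily long.

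**Theorem 3.10 (All synthetic sets).** Suppose that Assumptions 3.1 and 3.8 hold on $\mathcal X=\{X:\|X\|_{\rm op}\le2\}$ and that $h$ is $1$-Lipschitz there. Then $O(\epsilon^{-r-2}\log(1/\epsilon))$ runs suffice to find $\hat X\in\mathcal X$ with $h(\hat X)\le\min_{\mathcal X}h+3\epsilon$, with probability at least $2/3$. In the worst case, $\Omega(\epsilon^{-r-2})$ runs are necessary as $\epsilon\to0$. The constants depend only on $n$ and $\Lambda$.

### 3.4 Practical Considerations

**Implementation.** Formula (4) needs only the $n$ rows $v_i^\top J$, because its terms with $j>n$ sum to

$$\sum_{i\le n}s_i^{-1}u_iv_i^\top J\Big(I-\sum_{j\le n}v_jv_j^\top\Big).$$

The cost is one backward pass through $f$ and $O(nd(m+n))$ further operations.

**An Unbiased First Phase.** Shen et al. start with a cheap biased method and later switch to (FG)²U. Optimization over an orbit is a first phase with no bias and no tangents. By Theorem 3.9, it amounts to training one orthogonal layer in front of frozen networks.

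**Fixed Initialization.** Let $W_0$ be any fixed matrix of rank $k<d-n$, for instance a pretrained one. Choose orthonormal coordinates in which only its first $k$ columns are nonzero. Move those columns of $W$ into $\omega$, and those of $X$ into $a$. The remaining block starts at zero and follows (2). The estimator therefore applies, with $r$ increased by $nk$.

**Frozen Backbones.** The rows of $X$ may be features produced by any differentiable map that the inner loop does not train. One backward pass through that map turns (5) into an unbiased gradient for its inputs or its parameters.

## 4 Examples

**Problem Sizes.** For CIFAR-10 with fixed labels and a dense first layer, the counts are as follows.

| Images per class | $N$ | $r$ | $N/r$ |
|---|---|---|---|
| 1 | 30,720 | 55 | 559 |
| 10 | 307,200 | 5,050 | 61 |
| 50 | 1,536,000 | 125,250 | 12 |

**Exponentially Smaller Variance than RGU.** Train $w\in\mathbb R^2$ on the single input $x=(\cos\lambda,\sin\lambda)$, with loss $((w\cdot x)^2-1)^2/4$ and step size $2$. Let $w_0=\sqrt2(\sin\alpha,\cos\alpha)$ with $\alpha$ uniform, and let $f(w)$ be the first coordinate of $w$.

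The quantity $u=w\cdot x$ evolves by $u\mapsto3u-2u^3$. Hence $u_T=\sqrt2\sin(3^T(\alpha+\lambda))$ and $w_T=w_0+(u_T-u_0)x$. At $\lambda=0$, the derivative in $\lambda$ computed by RGU is $\sqrt2(3^T\cos(3^T\alpha)-\cos\alpha)$, which has variance $9^T+1$. The endpoint gradient gives $-\sqrt2\cos\alpha$, which has the same mean and variance $1$.

**One Orbit Can Be Enough.** Train a linear softmax classifier from zero on one example per class, with $XX^\top=I$ and the averaged cross-entropy loss. Let $H=I-\mathbf 1\mathbf 1^\top/n$. By induction $W_t=\kappa_tHX$, where $\kappa_0=0$ and $\kappa_{t+1}=\kappa_t+\eta/(e^{\kappa_t}+n-1)$. Thus $\kappa_T\to\infty$.

Suppose that the real inputs span a subspace of codimension at least $n$. Let $M$ be any linear classifier on that subspace with $\|M\|_{\rm op}\le\kappa_T$. Then

$$X=\big[\,M/\kappa_T,\ (I-MM^\top/\kappa_T^2)^{1/2},\ 0\,\big]$$

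has orthonormal rows and yields the same softmax outputs as $M$. As $T$ grows, the optimum over this one orbit therefore tends to the infimum of the loss over all linear classifiers.

## 5 Conclusion

With a dense, isotropically initialized first layer, only the Gram matrix of the synthetic set has to be differentiated through training. This replaces $nd$ by $n(n+1)/2$ in the variance and convergence rate of forward gradient unrolling, and in the exponent of black-box optimization. The variance factor and the exponent are both optimal.

**Limitations and future works.** The results are theoretical, and we report no experiments. Assumption 3.1 fails for coordinatewise inner optimizers such as Adam and for trained local convolutions, including the ConvNets used in [1]. The gain shrinks as $n$ approaches $d$. The lower bounds use constructed losses, so particular architectures may allow further savings. Theorems 3.9 and 3.10 bound the number of training runs, and minimizing $\hat h$ can still be computationally hard.

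## A Algorithm

**Algorithm 1.** Given $\phi_0,b,\beta,\tau$, repeat for $k=0,\dots,K-1$:

1. Obtain $\tilde\phi_k$ from $\phi_k$ by replacing each of the $n$ singular values $s_i$ of $X_k$ with $\max\{s_i,\tau\}$.
2. Choose $b$ distinct vectors uniformly from the basis of $\mathcal N$ at $\tilde\phi_k$ given in Appendix C.1.
3. Train once at $\tilde\phi_k$ with fresh randomness, carrying these $b$ tangents.
4. Compute $\mathcal E$ by (4) and $\hat g$ by (5).
5. Set $\phi_{k+1}=\phi_k-\beta\hat g$.

## B Extended Discussion

**Symmetry.** Symmetries have been used to obtain sensitivities in option pricing [12] and conservation laws of training [13]. Averaging over a group is a standard way to reduce variance [14]. In Theorem 3.9 we average over the stabilizer of the synthetic set, in order to lower the dimension of an empirical process.

**Forward Gradients.** The use of orthogonal directions in (5) follows [8] and related work. Ren et al. [15] reduce variance by perturbing activations in place of weights. Our variant for fixed initialization has a similar flavor. Under isotropic initialization, the count $r$ does not depend on the width either.

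**ReLU Networks.** Training a ReLU network is in general a discontinuous function of the data, which complicates its sensitivity analysis [16]. Lemma 3.3 is unaffected, since it needs differentiability only at test time.

To check that condition, take i.i.d. Gaussian $W_0$ in (2) and a finite real dataset with no input in the row space of $X$. Both $W_T-W_0$ and $\omega_T$ depend on $W_0$ only through $W_0X^\top$. Given $W_0X^\top$ and the other randomness, each $W_Tx$ is therefore a nondegenerate Gaussian. By Rademacher's theorem, a Lipschitz loss $\ell(\cdot,\omega_T;y)$ is almost surely differentiable at $W_Tx$.

## C Proofs of Theoretical Results

### C.1 Proof of Lemma 3.3

For $i<j$, let $A_{ij}=v_iv_j^\top-v_jv_i^\top$. These matrices form a basis of the skew-symmetric matrices. If $i>n$, then $XA_{ij}=0$. If $i\le n$, put

$$E_{ij}=\frac{XA_{ij}}{\sqrt{s_i^2+s_j^2}}=\frac{s_iu_iv_j^\top-s_ju_jv_i^\top}{\sqrt{s_i^2+s_j^2}},$$

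omitting the second term when $j>n$. These $nd-n(n+1)/2$ matrices are orthonormal.

Taking $S=u_iu_j^\top+u_ju_i^\top$ in the definition of $\mathcal N$ gives an orthonormal basis of $\mathcal N$. It consists of the coordinate vectors of $\mathbb R^p$ and the matrices

$$u_iv_i^\top\quad(i\le n),\qquad \frac{s_ju_iv_j^\top+s_iu_jv_i^\top}{\sqrt{s_i^2+s_j^2}}\quad(i<j\le n).$$

Each of these is orthogonal to every $E_{ij}$. By counting dimensions, the $E_{ij}$ form a basis of $\mathcal N^\perp$.

Since $J$ is skew-symmetric, (4) can be rewritten as

$$\mathcal E=\sum_{i\le n,\ i<j}\frac{v_i^\top Jv_j}{\sqrt{s_i^2+s_j^2}}\,E_{ij}. \tag{6}$$

Thus $\mathcal E\perp\mathcal N$, and

$$\|\mathcal E\|^2\le\frac{\|J\|^2}{2s_n^2}\le\frac{2\|W_T\|_{\rm op}^2\|D\|^2}{s_n^2}.$$

As $\|D\|\le C$, the second moment bound follows.

For skew-symmetric $A$, the function $\lambda\mapsto f(W_Te^{\lambda A},\omega_T)$ is Lipschitz with the integrable constant $C\|W_T\|_{\rm op}\|A\|$. Its derivative at zero is almost surely $\langle D,W_TA\rangle$. By (3) and dominated convergence,

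$$\frac d{d\lambda}\Big|_{\lambda=0}h(Xe^{\lambda A},a)=\mathbb E\langle D,W_TA\rangle. \tag{7}$$

The right side is linear in $A$, so it suffices to compare it with $\langle\mathbb E\,\mathcal E,XA\rangle$ for $A=A_{ij}$. If $i\le n$, then (6) gives

$$\langle D,W_TA_{ij}\rangle=v_i^\top Jv_j=\langle\mathcal E,XA_{ij}\rangle.$$

If $i>n$, then $Xe^{\lambda A_{ij}}=X$. In that case (7) vanishes, and so does $\langle\mathcal E,XA_{ij}\rangle$.

Finally, if $h$ is differentiable, then $\nabla h$ and $\mathbb E\,\mathcal E\in\mathcal N^\perp$ have the same inner product with every $E_{ij}$. Hence $\mathbb E\,\mathcal E=(I-\Pi)\nabla h$. ∎

### C.2 Proof of Lemma 3.5

Let $Y=\hat g-\mathcal E\in\mathcal N$. Each index belongs to $\mathcal I$ with probability $b/r$, so

$$\mathbb EY=\Pi\nabla h,\qquad \mathbb E\|Y\|^2=\frac rb\mathbb E\|\Pi\gamma\|^2=\frac rb\big(\|\Pi\nabla h\|^2+\operatorname{Var}(\Pi\gamma)\big).$$

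Unbiasedness follows from Lemma 3.3. Since $\mathcal E$ and $Y$ take values in orthogonal subspaces, their variances add. ∎

### C.3 Proof of Theorem 3.6

Condition on $\phi_k$, and write $g=\nabla h(\phi_k)$ and $\tilde g=\nabla h(\tilde\phi_k)$. Since $\|\phi_k-\tilde\phi_k\|^2\le n\tau^2$, we have $\|g-\tilde g\|^2\le nL^2\tau^2$. This difference is zero if $s_n\ge\tau$.

Lemmas 3.3 and 3.5 give $\mathbb E\hat g=\tilde g$ and $\mathbb E\|\hat g\|^2\le(r/b)\|\tilde g\|^2+\nu^2$. By smoothness,

$$\mathbb Eh(\phi_{k+1})\le h(\phi_k)-\beta\langle g,\tilde g\rangle+\frac{L\beta^2}2\Big(\frac rb\|\tilde g\|^2+\nu^2\Big).$$

Substitute $2\langle g,\tilde g\rangle=\|g\|^2+\|\tilde g\|^2-\|g-\tilde g\|^2$. Because $\beta\le b/(rL)$, the coefficient of $\|\tilde g\|^2$ is nonpositive. Hence

$$\mathbb Eh(\phi_{k+1})\le h(\phi_k)-\frac\beta2\|g\|^2+\frac\beta2nL^2\tau^2+\frac{L\beta^2\nu^2}2.$$

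Taking full expectations and summing over $k$ bounds the average squared gradient by

$$\frac{2\Delta}{\beta K}+L\beta\nu^2+nL^2\tau^2.$$

The claim follows from $1/\beta\le rL/b+\sqrt{L\nu^2K/(2\Delta)}$ and $L\beta\nu^2\le\nu\sqrt{2L\Delta/K}$. ∎

### C.4 Proof of Theorem 3.7

**The family.** Let $G=XX^\top$, $m=n$ and $\omega\in\mathbb R$, and take $f(W,\omega)=\omega$. For a symmetric matrix $S$ and $c\in\mathbb R^p$, define

$$\Gamma(U,a')=\sum_{i=1}^n\frac{U_{ii}}{G_{ii}}\Big(\sum_{j=1}^nS_{ji}(U_{ji}-G_{ji})+\frac{\langle c,a'-a\rangle}n\Big).$$

Both training steps use step size $1$ and the loss $-\operatorname{tr}U-\omega\,\Gamma(U,a')$. This loss is a sum of per-example terms, one for each column of $U$.

Start from $(W_0,\omega_0)=(0,0)$. Since $\Gamma(0,a')=0$, the trajectory at $\phi'=(X',a')$ is

$$(0,0),\qquad(X',0),\qquad\big(2X',\ \Gamma(X'X'^\top,a')\big).$$

Only the last scalar depends on $(S,c)$. It is linear in $(S,c)$ and vanishes at $\phi'=\phi$. Differentiating it there gives $g:=\nabla h(\phi)=(2SX,c)$. The map $(S,c)\mapsto g$ is a linear bijection onto $\mathcal N$. So the trajectory at $\phi$ reveals nothing, and each forward query reveals at most one linear functional of $g$.

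**The bound.** Let $g$ be a standard Gaussian vector in $\mathcal N$. Let $\mathcal H$ consist of the algorithm's seed and all its answers, and put $\bar g=\mathbb E[g\mid\mathcal H]$.

Orthonormalize the queried functionals in order, discarding dependent ones. By induction, given the past, the component of $g$ orthogonal to the functionals queried so far is standard Gaussian. Each new coordinate is therefore standard normal, and $\bar g$ is the projection of $g$ onto the queried span. It follows that $\mathbb E\|\bar g\|^2\le b$.

Since $\hat g$ is determined by $\mathcal H$,

$$Vr\ge\mathbb E\|\hat g-g\|^2\ge\mathbb E\|g-\bar g\|^2\ge r-b.$$

If $\hat g$ is unbiased for each $g$, then $\mathbb E\|\hat g\|^2\le(V+1)r$, and

$$r=\mathbb E\langle\hat g,g\rangle=\mathbb E\langle\hat g,\bar g\rangle\le\sqrt{(V+1)\,r\,b}.$$

This gives $V\ge r/b-1$. ∎

### C.5 Proof of Theorem 3.9

**Upper bound.** Choose an $n$-dimensional subspace $\mathcal V$ that contains the rows of $X$. Let $Q$ be Haar distributed on the orthogonal maps that fix $\mathcal V$ pointwise, so that $XQ=X$. From independent trained networks $\theta^j=(W^j,\omega^j)$, define

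$$\hat h(R)=\frac1k\sum_{j=1}^k\mathbb E_Q\,f(W^jQR,\omega^j).$$

By (3), $\mathbb E\hat h(R)=\mathbb E_Qh(XQR)=h(XR)$.

Let $u$ be uniform on the unit sphere of $\mathcal V^\perp$. For $\zeta=(z,s)$ in the unit ball of $\mathcal V\times\mathbb R$, put

$$F_{\zeta,y}(\theta)=\mathbb E_u\,\ell(W(z+su),\omega;y).$$

By Assumption 3.8, this is almost surely $[0,1]$-valued and $\Lambda$-Lipschitz in $\zeta$.

For a real input $x$, the vector $QRx$ has the law of $z+su$, where $z$ is the projection of $Rx$ onto $\mathcal V$ and $s=\|Rx-z\|$. Each real example thus sees $R$ through only $n+1$ numbers. Moving the supremum inside the average over the real data gives

$$\sup_R|\hat h(R)-h(XR)|\le\mathbb E_{(x,y)\sim\mathcal D}\ \sup_\zeta\Big|\frac1k\sum_{j}F_{\zeta,y}(\theta^j)-\mathbb EF_{\zeta,y}(\theta_T)\Big|. \tag{8}$$

We use the entropy integral bound [17, Theorem 2.14.1]. Consider a separable class of $[0,1]$-valued functions with sup-norm covering numbers $\mathsf N(\alpha)$. The expected uniform deviation of its $k$-sample means is at most an absolute constant times

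$$k^{-1/2}\int_0^1\sqrt{1+\log\mathsf N(\alpha)}\,d\alpha.$$

For fixed $y$, a net of the unit ball gives $\mathsf N(\alpha)\le(3\Lambda/\alpha)^{n+1}$. The integral is then $O(\sqrt{n\log\Lambda})$. Taking expectations in (8) proves part 1.

**Lower bound.** Take $m=n$, $W_0=0$ and one step of size $1$ on the loss $-\operatorname{tr}U$. A run at $X'$ returns $W_1=X'$ and leaves $\omega$ at its initial value.

Choose $(2/\Lambda)$-separated points $z_1,\dots,z_q$ in the unit ball of $\mathbb R^n$. By a volume bound, we may take $q\ge(\Lambda/2)^n\ge8$. The real data consist of one unit vector $x$, with loss

$$\ell(u,\omega)=1-\sum_{i=1}^q\omega_i\,(1-\Lambda\|u-z_i\|)_+,\qquad\omega\in\{0,1\}^q.$$

The bumps are positive on disjoint open balls, so Assumption 3.8 holds on the orbit. In problem $i$, the bits of $\omega$ are initialized independently. Bit $i$ has mean $\frac12+\delta$, and the others have mean $\frac12$.

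Since $d>n$, the vector $X'x$ ranges over the whole unit ball as $X'$ ranges over the orbit. The minimum of $h$ is therefore $\frac12-\delta$. On the other hand, $h(X')\ge\frac12$ unless $\|X'x-z_i\|<1/\Lambda$. An output with excess below $\delta$ thus identifies $i$.

Let $i$ be uniform. Wherever a run is made, it reveals only one fresh copy of $\omega$. The law of that copy has relative entropy at most $4\delta^2$ from the uniform law. So $k$ runs carry at most $4k\delta^2$ nats about $i$. By Fano's inequality, $i$ is identified with probability at most $(4k\delta^2+\log2)/\log q$.

Take $\delta=\min\{\frac12,\sqrt{\log q/(12k)}\}$. This probability is then at most $2/3$, so some problem has expected excess at least $\delta/3$. Since $\log q\ge\frac34n\log\Lambda$, part 2 follows. ∎

### C.6 Proof of Theorem 3.10

**Upper bound.** By polar decomposition, each $X\in\mathcal X$ equals $SQ$ with $0\preceq S\preceq2I$ and $QQ^\top=I$. Take an $\epsilon$-net of these matrices $S$, of size $q=O_n(\epsilon^{-r})$. If $S'$ is the net point nearest to $S$, then $S'Q$ is within $\epsilon$ of $X$ and lies on the orbit of $[S',0]$. One of these $q$ orbits therefore contains a point with excess at most $\epsilon$.

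Apply part 1 of Theorem 3.9 to each orbit, with $k$ runs each. Changing one run changes the uniform error by at most $1/k$. By McDiarmid's inequality, that error exceeds its mean by $\epsilon/2$ with probability at most $e^{-k\epsilon^2/2}$.

For a suitable $k=O((n\log\Lambda+\log q)/\epsilon^2)$, all $q$ uniform errors are thus at most $\epsilon$ with probability at least $2/3$. On this event, the overall empirical minimizer has excess at most $3\epsilon$. The total number of runs is $qk$.

**Lower bound.** We embed the standard bandit construction [18, 19] in the space of Gram matrices. For small $\epsilon\le1/16$, choose $32\epsilon$-separated matrices $G_1,\dots,G_q$ in $\{G:0\preceq G\preceq4I\}$, with $q=\Omega_n(\epsilon^{-r})$. Set

$$\mu_0(U)=\tfrac12,\qquad\mu_i(U)=\tfrac12+\big(4\epsilon-\|U-G_i\|/4\big)_+ .$$

Problem $i$ has $m=n$ and a scalar $\omega$. It starts from $(0,0)$ and makes two steps of size $1$, with losses

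$$g_1=-\operatorname{tr}U,\qquad g_2=-\omega\,\mathbf 1\{\xi\le\mu_i(U)\}.$$

Here $\xi$ is uniform on $[0,1]$ and internal to the run. Then $W_1=W_2=X$, $\omega_1=0$, and $\omega_2$ is a Bernoulli variable with mean $\mu_i(XX^\top)$.

Take $\ell=1-\omega$, so that $h(X)=1-\mu_i(XX^\top)$. Both assumptions hold. The function $h$ is $1$-Lipschitz, because $X\mapsto XX^\top$ is $4$-Lipschitz on $\mathcal X$. Success in problem $i\ge1$ requires $\hat X\hat X^\top$ to lie in the open ball of radius $16\epsilon$ about $G_i$. These balls are disjoint.

Suppose that an algorithm makes $k$ runs. Let $k_i$ be the expected number of runs, under problem $0$, whose Gram matrix lies in ball $i$. Then $\sum_ik_i\le k$. For $\delta\le4\epsilon$, the relative entropy of $\mathrm{Ber}(\frac12)$ from $\mathrm{Ber}(\frac12+\delta)$ is at most $4\delta^2\le64\epsilon^2$. By the chain rule, the transcript under problem $0$ has relative entropy at most $64\epsilon^2k_i$ from the transcript under problem $i$.

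Pinsker's and Jensen's inequalities now bound the success probability, averaged over $i\ge1$, by

$$\frac1q+\sqrt{\frac{32k\epsilon^2}{q}}.$$

For this to reach $2/3$, we need $k=\Omega(q/\epsilon^2)=\Omega_n(\epsilon^{-r-2})$. ∎
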